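# Stochastic Primal Dual Coordinate Method at the Cost of the Unknown Active Set

Claude

*Autonomous unpublished manuscript*

## Abstract

When the primal and dual solutions of a learning problem are sparse, an oracle that knows their supports can run an accelerated method on a small subproblem. We show that on sparse data this knowledge is unnecessary. Suppose that the data matrix has boundedly many nonzeros per row and column, that the solution has $s$ nonzero coordinates, and that $L$ is the square root of the coordinate condition number. After one pass over the data, our adaptive sampling method solves the problem in expected time $\tilde O(sL\log(1/\varepsilon))$. It needs no strict complementarity, incoherence or sign condition. The result extends to arbitrary sparsity patterns and to approximately sparse solutions, for which we prove a matching lower bound in the bounded-degree case. The same method solves bounded-degree linear programs with $\ell_1$-bounded solutions in time $\tilde O(\text{input size}+1/\varepsilon)$.

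## 1 Introduction

We study regularized empirical risk minimization (ERM),

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i\in[n]}f_i(x_i^\top w)+\lambda\sum_{j\in[d]}g_j(w_j),\tag{1}$$

where $x_i^\top$ is the $i$-th row of $X\in\mathbb R^{n\times d}$. Each loss $f_i$ is convex and $1/\gamma$-smooth, and each penalty $g_j$ is closed and 1-strongly convex. The dual problem is

$$\max_{\alpha\in\mathbb R^n}\ -\frac1n\sum_{i\in[n]}f_i^*(-\alpha_i)-\lambda\sum_{j\in[d]}g_j^*\Big(\frac{X_{:j}^\top\alpha}{\lambda n}\Big).\tag{2}$$

Put $L:=1+\max_{i,j}\{\|x_i\|,\|X_{:j}\|\}/\sqrt{n\lambda\gamma}$. The accelerated method SPDC (Zhang and Xiao, 2015) uses $O(nL)$ dual updates per digit of accuracy, however sparse the solution is.

Shibagaki and Takeuchi (2017) proposed to concentrate the updates on coordinates that violate the optimality conditions. In their experiments, the heuristic ovsSPDC++ was about as fast as an oracle that is told the supports of $w^*$ and $\alpha^*$. Their theory does not explain this. Its potential function depends on the sampling distribution, and its r ates are for a fixed distribution. We address the question raised by that experiment: *can an accelerated method pay only for the active set without knowing it?*

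**Table 1:** Time per digit of accuracy when $X$ has $O(1)$ nonzeros per row and column, $n\asymp d$, and $(w^*,\alpha^*)$ has $s$ nonzeros. Logarithms are omitted. See §2.2 for the second and third rows.

| Method | Time |
|---|---|
| SPDC, accelerated coordinate descent | $nL$ |
| Greedy and thresholded methods | $sL^2$ or more |
| Matrix game solvers with restarts | $n+\sqrt{ns}\,L$ |
| SPDC given the active set (oracle) | $sL$ |
| This paper | $sL$ |

**Our contributions** Our main result, Theorem 5, answers the question positively for sparse data. We assign an explicit cost to each row and column of $X$. After one pass, the time per digit is the total cost of the active rows and columns, up to logarithms (Corollary 6). If the solution is only approximately sparse, the error is controlled by the best sparse approximation within the time budget.

Our second contribution is a lower bound. For bounded degrees, the time needed for this approximation guarantee is optimal up to logarithms (Theorem 7).

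Our third contribution is a set of consequences in §4, including a faster algorithm for sparse linear programs.

The obstacle is that momentum spreads small nonzero values far outside the support. We allow this to happen, but use an entropy-like geometry on both the primal and the dual side. In that geometry the total mass of the iterate is controlled by the mass of the solution, and a coordinate of small mass needs only rare updates. The sampling probabilities then change continually, so we construct a potential that does not involve them.

The paper is theoretical, and constants are not optimized. All proofs are in Appendix A.

## 2 Related Works

Let $V$ be the disjoint union of the instances $i$ and the features $j$. Set

$$z_i:=\sqrt{\gamma/n}\,\alpha_i,\quad h_i(t):=\tfrac1nf_i^*(-\sqrt{n/\gamma}\,t),\qquad z_j:=\sqrt\lambda\,w_j,\quad h_j(t):=\lambda g_j(t/\sqrt\lambda).$$

Let $B$ be the skew-symmetric matrix with $B_{ij}=-B_{ji}=X_{ij}/\sqrt{n\lambda\gamma}$ and all other entries zero. Every $h_v$ is 1-strongly convex, and the optimal pair is the unique $z^*$ with

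$$0\in\partial h_v(z_v^*)+(Bz^*)_v\qquad(v\in V).\tag{3}$$

Coordinates $u,v$ are *neighbors* if $B_{uv}\ne0$. Let $k_v$ be one plus the number of neighbors of $v$, and let $\Delta:=\max_vk_v$.

**Definition 1** (Optimality violation). *The violation at $z$ is $r_v(z):=z_v-\nabla h_v^*(-(Bz)_v)$.*

Up to sign and scaling, these are the dual and primal violations of Shibagaki and Takeuchi.

**Definition 2** (Admissible cost). *A vector $c\in\mathbb R^V$ is admissible if*

$$c_u\ge k_u\quad\text{and}\quad\sum_v\frac{k_v^2B_{uv}^2}{c_v}\le c_u\qquad(u\in V).\tag{4}$$

*We write $c(S):=\sum_{v\in S}c_v$ and $N:=c(V)$.*

The constant $c_v=\Delta L$ is admissible. A choice adapted to irregular data is

$$c_u=k_uL_u+\sum_v(B_{uv}/L_v)^2\,k_vL_v,\qquad L_v:=1+\|B_{v:}\|.$$

It satisfies (4) because $c_v\ge k_vL_v$. Here $k_vL_v$ is the work per digit that an accelerated coordinate method with importance sampling spends on $v$. Each coordinate pays this amount plus a share of its neighbors' amounts, and $N\le2\sum_vk_vL_v$.

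### 2.1 Adaptive sampling and screening

Quartz (Qu et al., 2015) allows arbitrary sampling. Csiba et al. (2015) and Perekrestenko et al. (2017) sample according to dual residuals. These methods are not accelerated.

Safe screening (Ogawa et al., 2013; Shibagaki et al., 2016) and working set methods (Johnson and Guestrin, 2018) discard coordinates that are sufficiently far from becoming active. The time at which they isolate the support depends on a complementarity margin, which can be zero.

### 2.2 Sparse solutions and sparse games

Greedy coordinate methods (Lei et al., 2017; Karimireddy et al., 2019) and thresholded iterations (Cohen et al., 2001) have dimension-free iteration bounds, which are at least quadratic in $L$. For $\ell_1$-regularized PageRank, Fountoulakis and Yang (2022) asked whether locality and acceleration can be combined. Martínez-Rubio et al. (2023) combined them using the sign structure of that problem, at the price of an extra factor of the support size.

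The closest algorithms to ours are those of Carmon et al. (2019, 2020) for matrix games. Their bounds either depend quadratically on the inverse accuracy, or depend linearly on it and carry a factor of at least $\sqrt{\mathrm{nnz}(X)}$. The third row of Table 1 is our own translation of their $\ell_2$–$\ell_1$ bound.

We borrow several ideas:

- local norms and lazy updates, from Carmon et al.;
- corrections by differences of stored values, from Palaniappan and Bach (2016);
- averaging with a stored point in mirror space, from Alacaoglu and Malitsky (2022);
- regularized dual averaging (Xiao, 2010), with a piecewise quadratic version of the hyperbolic entropy (Ghai et al., 2020);
- restarts that exploit sparsity (Cohen et al., 2001; Agarwal et al., 2012), and the majority rule of Nemirovski and Yudin (1983).

The new ingredient is that each coordinate runs at its own state-dependent rate. This removes the polynomial dependence on the dimension.

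## 3 A primal-dual method with adaptive sampling

We use exact real arithmetic. Minimizing one $h_v$ plus a convex quadratic or linear function counts as one operation.

Fix an admissible $c$ and a *reference point* $\bar z$ with $h_v(\bar z_v)<\infty$ for all $v$. Sparsity is measured relative to $\bar z$, and the default is $\bar z=0$. A preprocessing pass, in time $O(n+d+\mathrm{nnz}(X))$, builds sampling tables from $B$ and $c$. It also computes $B\bar z$, $r(\bar z)$ and $V_0:=\{v:r_v(\bar z)\ne0\}$. Running times in this section exclude that pass. The notation $\tilde O$ hides powers of $\log N$ and $\log\log(1/\varepsilon)$.

The inner routine works in rescaled variables. Put

$$A_{uv}:=B_{uv}\sqrt{c_v/c_u},\quad \ell_v:=c_v/k_v,\quad\langle y,y'\rangle_c:=\sum_vc_vy_vy_v',\quad\|y\|_{1,c}:=\sum_vc_v|y_v|.$$

The matrix $A$ is skew-adjoint for $\langle\cdot,\cdot\rangle_c$. Let $H_v$ be closed convex functions of one variable, and let $y^*$ satisfy $0\in\partial H_v(y_v^*)+(Ay^*)_v$ for all $v$. Define

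$$\mathrm{Gap}(y):=\sum_vc_v\big[H_v(y_v)-H_v(y_v^*)+(Ay^*)_v(y_v-y_v^*)\big]\ge0.$$

Let $\beta:=1/N$. The *level* $M(t)$ is the smallest number in $\{\beta,2\beta,4\beta,\dots\}$ that is at least $|t|$. Define $\phi\in C^1(\mathbb R)$ by $\phi(0)=\phi'(0)=0$ and $\phi''=1/M$ almost everywhere. Let $D_\phi$ be its Bregman divergence. For a *state* $\xi=(\tau,G)$ with $\tau\ge0$, put

$$F_{v,\xi}(t):=\tau H_v(t)+Gt+\phi(t)\quad(t\in\operatorname{dom}H_v),\qquad Y_v(\xi):=\operatorname{argmin}F_{v,\xi}.$$

Each coordinate has a current state $\xi_v$ and a published state $\tilde\xi_v$. Its neighbors see only the published one.

---
**Algorithm 1:** Primal-dual coordinate method with adaptive rates

**Input:** functions $H_v$, a point $y^0$ in their domains, $W\ge1$, and $T$.

**Initialize:** $\eta\leftarrow1/(4096W)$ and $\xi_v,\tilde\xi_v\leftarrow(0,-\phi'(y_v^0))$. Draw $T'$ uniformly from $[T]$.

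**For** $t=1,\dots,T'$ **do**

1. For all $v$, let $\tilde y_v=Y_v(\tilde\xi_v)$. Set $\xi_v\leftarrow\xi_v+\eta\,(1,(A\tilde y)_v)$ and $y_v\leftarrow Y_v(\xi_v)$.
2. Let $m_v=\max\{M(y_v),M(\tilde y_v)\}$. If $\sum_vc_vm_v>128W$, abort and return $y^0$.
3. Select at most one coordinate, choosing $v$ with probability $\eta q_v$, where
$$q_v=4\ell_vm_v+\ell_v^{-1}\sum_uB_{uv}^2m_u.\tag{5}$$
4. If $v$ is selected, add $\big(0,\,A_{uv}(y_v-\tilde y_v)/q_v\big)$ to $\xi_u$ for each neighbor $u$. Then replace both $\xi_v$ and $\tilde\xi_v$ by their average.

**Return** the last $y$.

---

Step 1 is carried out lazily. A persistent optimality violation accumulates in $\xi_v$ and makes $m_v$ grow exponentially. Thus (5) is a form of violation-based sampling.

Our potential is

$$\Phi:=\sum_vc_v\big[\Psi_v(\xi_v)+\Psi_v(\tilde\xi_v)\big],\qquad\Psi_v(\xi):=F_{v,\xi}(y_v^*)-\min F_{v,\xi}.$$

It contains no sampling probability. Write $\Phi_t$ for its value after iteration $t$, and $y^t$ for the point computed in step 1.

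**Lemma 3.** *Suppose that step 3 uses any rates, possibly depending on the whole history, such that*

$$\eta\sum_vq_v\le1,\qquad q_v\ge4\ell_vm_v,\qquad q_v^2\ge4m_v\sum_uB_{uv}^2m_u.\tag{6}$$

*Then, conditionally on the past, $\mathbb E[\Phi_t]\le\Phi_{t-1}-\eta\,\mathrm{Gap}(y^t)$.*

**Theorem 4.** *Let $D_0:=\sum_vc_vD_\phi(y_v^*,y_v^0)$ and $\delta\in(0,1/2)$. If $W\ge1+\|y^*\|_{1,c}+D_0/\delta$, then with probability at least $1-2\delta$ Algorithm 1 does not abort and*

$$\mathrm{Gap}(y)\le\frac{2D_0}{\delta\eta T}.$$

*Let $I$ be a given list containing every $v$ for which $y_v^0\ne0$, $(Ay^0)_v\ne0$ or $0\notin\partial H_v(0)$. For every $W\geq 1$, the expected time is $(T+|I|)\operatorname{polylog}(NWT)$, apart from computing $Ay^0$.*

To obtain linear convergence, we alternate Algorithm 1 with thresholding.

---
**Algorithm 2:** Restarts with thresholding

**Input:** a budget $C\in[1,N]$ and $\varepsilon\in(0,1/2]$. If $r(\bar z)=0$, return $\bar z$.

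**Initialize:** $z\leftarrow\bar z$, $R\leftarrow2N\|r(\bar z)\|$, $\Lambda\leftarrow2+\log_2N$, and $J\leftarrow\lceil\log_2(4N^2/\varepsilon)\rceil$.

**Repeat** $J$ times

1. Set $a_v=R\sqrt{c_v/C}$ and $H_v(t)=a_v^{-2}\big[h_v(z_v+a_vt)+a_v(Bz)_vt\big]$.
2. Run Algorithm 1 independently $\lceil6\ln(10J)\rceil$ times, with $y^0=0$, $W=34C\Lambda$ and $T=\lceil10^5\Lambda/\eta\rceil$. Each output $y$ gives a candidate $(z_v+a_vy_v)_{v\in V}$.
3. Let $z'$ be a candidate within distance $R/12$ of more than half of the candidates. If there is none, let $z'=z$.
4. Set $z_v''=z_v'$ if $|z_v'-\bar z_v|>a_v/4$, and $z''_v=\bar z_v$ otherwise.
5. If $\|z''-z\|\le2R$ and $c(\operatorname{supp}(z''-\bar z))\le3C$, set $z\leftarrow z''$. In either case, halve $R$.

**Return** $z$.

---

**Theorem 5** (Main theorem). *Let*

$$e_C:=\min_{S:\,c(S)\le C}\ \sum_{v\notin S}\sqrt{c_v/C}\;|z_v^*-\bar z_v|.$$

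*Algorithm 2 runs in expected time $\tilde O\big((C+|V_0|)\log(1/\varepsilon)\big)$. With probability at least $9/10$, its output satisfies*

$$\|z-z^*\|\le\max\{\varepsilon\|\bar z-z^*\|,\ 40e_C\}.$$

For $c_v=\Delta L$ and $C=s\Delta L$, the quantity $e_C$ is the $\ell_1$ error of the best $s$-term approximation divided by $\sqrt s$. This is the usual $\ell_2/\ell_1$ guarantee of sparse recovery. For exactly sparse solutions, the budget need not be known.

**Corollary 6.** *Let $S^*:=\{v:z_v^*\ne\bar z_v\}$. Without any information on $S^*$, one can compute a point that always satisfies $\|z-z^*\|\le\varepsilon\|\bar z-z^*\|$, in expected time*

$$\tilde O\big(c(S^*)\log(1/\varepsilon)\big).$$

*In particular, $\tilde O(|S^*|\Delta L\log(1/\varepsilon))$ time suffices.*

The next result shows that the product of sparsity and $L$ in Theorem 5 is necessary, even when computation is free.

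**Theorem 7** (Lower bound). *For all integers $s,K\ge1$ there is a family of problems (1) with the following properties.*

1. *Its members share the matrix $X$ and the vector $r(0)$. They have $\Delta\le4$, $L=\Theta(2^K)$ and $|V_0|=s$.*
2. *Every member has $\|z^*\|\le\sqrt s$ and $\|z^*\|_1\le s(K+2)^2$. Hence Algorithm 2 attains $\|z-z^*\|\le\sqrt s/70$ in time $\tilde O(sL)$.*
3. *Suppose that a randomized algorithm, given $X$ and $r(0)$, attains this accuracy with probability at least $2/3$ on every member. Then on some member it inspects $\Omega(sL)$ of the losses in expectation.*

We do not claim a matching lower bound for exactly sparse solutions or for growing $\Delta$.

**Comparison with the oracle**

**Remark 8.** *For bounded $\Delta$, Corollary 6 matches, up to logarithms, the $O(|S^*|L\log(1/\varepsilon))$ guarantee of SPDC run on the active rows and columns alone. For general data, the cost of an active feature counts its whole column, including inactive rows. A dense active column can therefore remove the gain.*

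## 4 Examples

### 4.1 Sparse learning problems

Consider the elastic net penalty with any smooth loss. Take the reference point $w=0$, $\alpha_i=-f_i'(0)$. Then $S^*$ consists of the active features and some of the instances that contain them. For bounded degrees, the time is $\tilde O(\|w^*\|_0L\log(1/\varepsilon))$. The dual solution itself need not be sparse.

For unbalanced supports, note that admissibility is preserved when $c_i,c_j$ are replaced by $k_i+\rho c_i$ and $k_j+c_j/\rho$, for any $\rho>0$. We can interleave the runs for $O(\log N)$ powers of two $\rho$, each with its own preprocessing pass. The time per digit becomes

$$\tilde O\Big(\sum_{v\in S^*}k_v+\sqrt{c(S_1^*)\,c(S_2^*)}\Big),$$

where $S_1^*$ and $S_2^*$ are the active instances and the active features.

For example, take the smoothed hinge loss and the elastic net, with $s_1$ support vectors and $s_2$ active features. Suppose that $n\ge d$, that each row has $\omega$ nonzeros, that each column has $\omega'=n\omega/d$ nonzeros, and that all nonzero entries of $B$ have magnitude $\chi$. Then $c_v=2\chi\omega'\sqrt\omega$ satisfies the second inequality in (4). Balancing it gives

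$$\tilde O\big(s_1\omega+s_2\omega'+\chi\omega'\sqrt{\omega s_1s_2}\big),$$

whereas SPDC takes $O(n\omega+n\omega^{3/2}\chi)$. The term that depends on the conditioning is multiplied by $\sqrt{s_1s_2}/d$.

### 4.2 Regularized PageRank

Let $\mathcal L$ be the normalized Laplacian of an unweighted graph, $\mathcal D$ its degree matrix, and $e$ the indicator of a seed vertex. For $\vartheta\in(0,1)$ and $\rho>0$, the $\ell_1$-regularized PageRank problem is

$$\min_w\ \tfrac12\|w\|^2+\tfrac{1-\vartheta}{4\vartheta}w^\top\mathcal Lw-w^\top\mathcal D^{-1/2}e+\rho\|\mathcal D^{1/2}w\|_1.$$

The degrees of the vertices in its optimal support sum to at most $1/\rho$ (Fountoulakis et al., 2019).

**Proposition 9.** *After linear-time preprocessing that does not depend on the seed, this problem is solved to relative accuracy $\varepsilon$ in $z$ in expected time $\tilde O\big(\rho^{-1}\vartheta^{-1/2}\log(1/\varepsilon)\big)$.*

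This is the rate asked for by Fountoulakis and Yang (2022), apart from the preprocessing and logarithms of the graph size. We claim no priority for this special case. Our derivation does not use its sign structure beyond the cited support bound.

### 4.3 Sparse linear programs

Consider $\min\{\pi^\top w:Xw\ge b,\ w\ge0\}$, where all entries of $X,\pi,b$ lie in $[-1,1]$. Suppose that each row and column of $X$ has fewer than $\Delta$ nonzeros.

**Theorem 10.** *Suppose that some optimal primal-dual pair has $\|w^*\|_1+\|\alpha^*\|_1\le1$. Then with probability at least $2/3$ one can find $w,\alpha\ge0$ with*

$$Xw\ge b-\varepsilon\mathbf 1,\qquad X^\top\alpha\le\pi+\varepsilon\mathbf 1,\qquad\pi^\top w-b^\top\alpha\le\varepsilon,$$

*in expected time $\big(n+d+\mathrm{nnz}(X)+\Delta^{3/2}/\varepsilon\big)\operatorname{polylog}(nd/\varepsilon)$.*

For the corresponding $\ell_1$–$\ell_1$ games, the accuracy-dependent terms of Carmon et al. (2020) are $\Delta/\varepsilon^2$ and $\sqrt{\Delta\,\mathrm{nnz}(X)}/\varepsilon$. Ours is both dimension-free and linear in $1/\varepsilon$.

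# A Proofs

## A.1 Proof of Lemma 3

We first consider a single coordinate and omit its index.

**Lemma 11.** *Let $y=Y(\xi)$ and $\tilde y=Y(\tilde\xi)$.*

*(a) If $\xi=\xi^-+\eta(1,g)$, then $\Psi(\xi)\le\Psi(\xi^-)-\eta[H(y)-H(y^*)+g(y-y^*)]$.*

*(b) If $|\zeta|\le1/2$, then $\Psi(\xi+(0,\zeta))\le\Psi(\xi)-\zeta(y-y^*)+M(y)\zeta^2$.*

*(c) $2\Psi\big(\frac{\xi+\tilde\xi}2\big)\le\Psi(\xi)+\Psi(\tilde\xi)-\frac{(y-\tilde y)^2}{4m}$, where $m=\max\{M(y),M(\tilde y)\}$.*

*(d) $M(y)\le\beta+4|y^*|+32\Psi(\xi)$.*

*Proof.* The function $F_\xi-\phi$ is convex, and $M(t)$ is nondecreasing in $|t|$. Hence

$$F_\xi(t)-F_\xi(y)\ge D_\phi(t,y)\ge\frac{(t-y)^2}{2\max\{M(t),M(y)\}}.\tag{7}$$

(a) Expand $\Psi(\xi)=F_\xi(y^*)-F_\xi(y)$ and use $F_{\xi^-}(y^*)-F_{\xi^-}(y)\le\Psi(\xi^-)$.

(b) By (7),

$$\Psi(\xi+(0,\zeta))\le\Psi(\xi)-\zeta(y-y^*)+\sup_{t\in\mathbb R}\{-\zeta(t-y)-D_\phi(t,y)\}.$$

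The maximizer satisfies $|\phi'(t)-\phi'(y)|=|\zeta|\le1/2$. Since $\phi'$ increases by $1/2$ on $[M(y),2M(y)]$, we have $M(t)\le2M(y)$. By (7), the supremum is at most $\sup_t\{-\zeta(t-y)-(t-y)^2/(4M(y))\}=M(y)\zeta^2$.

(c) Apply (7) to $\xi$ and $\tilde\xi$ at the point $Y((\xi+\tilde\xi)/2)$. The decrease is at least $\min_t\{D_\phi(t,y)+D_\phi(t,\tilde y)\}$. This minimum is attained between $y$ and $\tilde y$, where $M\le m$. It is therefore at least $(y-\tilde y)^2/(4m)$.

(d) We may assume that $M(y)>\beta$ and $M(y)\ge4|y^*|$. Then $|y|>M(y)/2$, so $M(y^*)\le M(y)$ and $|y-y^*|\ge M(y)/4$. Taking $t=y^*$ in (7) gives $\Psi(\xi)\ge M(y)/32$. ∎

*Proof of Lemma 3.* Let $\Phi'$ be the potential after step 1. By (a),

$$\Phi'\le\Phi_{t-1}-\eta\,\mathrm{Gap}(y)-\eta\langle A(\tilde y-y^*),y-y^*\rangle_c.\tag{8}$$

A single term of (4) gives $|A_{uv}|\le\ell_v$. If $v$ is selected, the increments $\zeta_u=A_{uv}(y_v-\tilde y_v)/q_v$ thus satisfy $|\zeta_u|\le2\ell_vm_v/q_v\le1/2$, and (b) applies. Since $c_uA_{uv}^2=c_vB_{uv}^2$, the quadratic terms sum to at most

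$$\frac{c_v(y_v-\tilde y_v)^2}{q_v^2}\sum_uB_{uv}^2m_u\le\frac{c_v(y_v-\tilde y_v)^2}{4m_v}.$$

By (c), the averaging at $v$ lowers the potential by at least this amount. Only the linear terms remain. Multiplying them by $\eta q_v$ and summing over $v$ gives

$$\mathbb E[\Phi_t]\le\Phi'-\eta\langle A(y-\tilde y),y-y^*\rangle_c.$$

Combine this with (8) and use $\langle A(y-y^*),y-y^*\rangle_c=0$. ∎

## A.2 Proof of Theorem 4

*The rates are valid.* The rates (5) satisfy the last two conditions of (6), the last one by the AM–GM inequality. If step 2 does not abort, (4) gives

$$\eta\sum_vk_vq_v=\eta\sum_um_u\Big(4c_u+\sum_v\frac{k_v^2B_{uv}^2}{c_v}\Big)\le5\eta\sum_uc_um_u<1.\tag{9}$$

This implies the first condition of (6).

*There is no abort while the potential is small.* We have $\Phi_0=2D_0$. Let $\sigma$ be the first $t$ with $\Phi_t>2D_0/\delta$. Put $Q(\Phi):=1+5\|y^*\|_{1,c}+32\Phi$. By Lemma 11(d) and $\beta N=1$, every configuration of states satisfies

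$$\sum_vc_v(m_v+|y_v^*|)\le Q(\Phi).$$

Fix $t\le\sigma$, and write $Q=Q(\Phi_{t-1})\le64W$ and $Q'=Q(\Phi')$. Since $|A_{uv}|\le\ell_v\le c_v$, inequality (8) yields

$$\Phi'\le\Phi_{t-1}+\eta\|\tilde y-y^*\|_{1,c}\|y-y^*\|_{1,c}\le\Phi_{t-1}+\eta QQ'.$$

Therefore $Q'\le Q+32\eta QQ'\le Q+Q'/2$. It follows that $Q'\le128W$, so iteration $t$ does not abort.

*Accuracy.* Imagine running all $T$ iterations. By Lemma 3, $\Phi_{t\wedge\sigma}$ is a nonnegative supermartingale. The maximal inequality gives $\Pr(\sigma\le T)\le\delta$. Summing Lemma 3 gives

$$\mathbb E\big[\mathrm{Gap}(y^{T'})\,\mathbf 1\{T'\le\sigma\}\big]\le\frac{2D_0}{\eta T}.$$

Markov's inequality and a union bound prove the claim.

*Running time.* A coordinate outside $I$ has $y_v=\tilde y_v=0$ until it or a neighbor is selected. Until then it needs no work.

Between two consecutive selections of $v$ or of a neighbor, $\xi_v$ is an affine function of the iteration number. We store this function and call the period a *segment*. Selecting $v$ takes $O(k_v)$ operations to evaluate $q_v$ and update $A\tilde y$, and it starts $k_v$ segments. By (9), the expected number of segments is at most $|I|+T$.

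Within a segment, $y_v$ is monotone in time. Indeed, for $\tau>0$ and any $\theta$,

$$Y_v(\tau,G)>\theta\iff\tau H'_{v,+}(\theta)+G+\phi'(\theta)<0,$$

where $H'_{v,+}$ is the right derivative, extended by $\pm\infty$. This condition changes at most once along a line.

The function $\phi$ has $O(\log(NW))$ quadratic pieces of level at most $128W$, and leaving them causes an abort. To compute $Y_v$, we minimize with the quadratic of each piece in place of $\phi$ and keep a result that lies in its own piece. This is correct because $\phi\in C^1$. By monotonicity, the piece changes $O(\log(NW))$ times per segment. We find the next change by bisection over $[T]$ and keep it in a priority queue. This maintains all $m_v$ and $\sum_vc_vm_v$ exactly.

To sample, first draw $u$ with probability $\eta m_u(4\ell_u+\sum_vB_{uv}^2/\ell_v)$, drawing nothing with the remaining probability. This uses a binary tree of partial sums. Then draw $v$ from a fixed table, with weight $4\ell_u$ on $u$ and weight $B_{uv}^2/\ell_v$ on each neighbor. The result has law (5). The tree is built in preprocessing with all $m_u=\beta$, and is restored after a run by undoing its changes.

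Each iteration and each segment therefore costs $\operatorname{polylog}(NWT)$. ∎

## A.3 Proof of Theorem 5

By (4), $B_{uv}^2\le c_uc_v$, so $1+\|B\|\le2N$. For every $z$,

$$\|r(z)\|\le2N\|z-z^*\|,\qquad\|z-z^*\|\le2N\|r(z)\|.\tag{10}$$

The first inequality holds because each $\nabla h_v^*$ is 1-Lipschitz. For the second, $\hat z=z-r(z)$ satisfies $-(Br(z))_v\in\partial h_v(\hat z_v)+(B\hat z)_v$. Strong monotonicity then gives $\|\hat z-z^*\|\le\|B\|\|r(z)\|$. In particular, the initial radius lies between $\|\bar z-z^*\|$ and $4N^2\|\bar z-z^*\|$.

Translate the variables so that $\bar z=0$, and let $S$ attain $e_C$. Step 5 ensures that $c(\operatorname{supp}z)\le3C$ at all times.

Consider a phase that starts with $\|z-z^*\|\le R$ and $R\ge8e_C$. We show that it ends with error at most $R/2$, with probability at least $1-1/(10J)$. We use

$$c_v=\frac{Ca_v^2}{R^2},\qquad\sum_{v\in S}a_v^2\le R^2,\qquad\sum_{v\notin S}a_v|z_v^*|=Re_C\le\frac{R^2}8.\tag{11}$$

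*Candidates.* The inner solution is $y_v^*=(z_v^*-z_v)/a_v$. Cauchy–Schwarz on $S\cup\operatorname{supp}z$, whose cost is at most $4C$, gives

$$\|y^*\|_{1,c}=\frac C{R^2}\sum_va_v|z_v^*-z_v|\le\frac C{R^2}\Big(2R^2+\frac{R^2}8\Big)\le3C.$$

Also $\|y^*\|_c^2\le C\le N$. Hence $|y_v^*|\le\sqrt N$ and

$$\phi'(|y_v^*|)\le1+\tfrac12\log_2(M(y_v^*)/\beta)\le\Lambda.$$

It follows that $D_0=\sum_vc_v\phi(y_v^*)\le3C\Lambda$, so Theorem 4 applies with $\delta=1/10$. Each $H_v$ is 1-strongly convex. Thus, with probability at least $4/5$,

$$\|y-y^*\|_c^2\le2\,\mathrm{Gap}(y)\le120C/10^5\le C/24^2.$$

This says that the candidate is within $R/24$ of $z^*$. By Hoeffding's inequality, more than half of the candidates have this property with probability at least $1-1/(10J)$. In that case step 3 finds a candidate, and $\|z'-z^*\|\le R/12+R/24=R/8$.

*Thresholding.* A retained coordinate $v\notin S$ has $|z_v'-z_v^*|>a_v/8$ or $|z_v^*|>a_v/8$. For the first kind, $\sum a_v^2\le64\|z'-z^*\|^2\le R^2$. For the second kind, $\sum a_v^2\le8\sum_{v\notin S}a_v|z_v^*|\le R^2$. By (11), $c(\operatorname{supp}z'')\le3C$.

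A discarded coordinate satisfies $|z_v^*|\le|z_v'-z_v^*|+\min\{|z_v^*|,a_v/4\}$. Moreover,

$$\sum_v\min\{|z_v^*|,a_v/4\}^2\le\sum_{v\in S}\frac{a_v^2}{16}+\sum_{v\notin S}\frac{a_v|z_v^*|}4\le\frac{3R^2}{32}.$$

Hence $\|z''-z^*\|\le(1/8+\sqrt{3/32})R\le R/2$, and step 5 accepts $z''$.

*Conclusion.* With probability at least $9/10$, all phases with $R\ge8e_C$ succeed. If these are all $J$ phases, the error is at most $\varepsilon\|\bar z-z^*\|$. Otherwise, let $R$ be the first radius below $8e_C$. The error is then at most $R$, and step 5 limits all later movement to $4R$. The final error is at most $5R\le40e_C$.

For the running time, take $I$ to consist of $V_0$, $\operatorname{supp}z$ and the neighbors of $\operatorname{supp}z$. Any other coordinate has $r_v(z)=r_v(\bar z)=0$, that is, $0\in\partial H_v(0)$. We have $|I|\le|V_0|+3C$, and $Bz$ is obtained from $B\bar z$ in time $O(C)$. There are $O(J\log J)$ runs, each with $T=O(C\Lambda^2)$. The candidates are stored sparsely, so steps 3–5 add only logarithmic factors. ∎

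## A.4 Proof of Corollary 6

If neither $v$ nor any of its neighbors lies in $S^*$, then $r_v(\bar z)=r_v(z^*)=0$. Hence $|V_0|\le c(S^*)$.

Run Algorithm 2 with accuracy $\varepsilon/(2N)^4$ and budgets $C=\min\{2^p,N\}$ for $p=0,1,\dots$. Stop when

$$\|r(z)\|\le\varepsilon\|r(\bar z)\|/(2N)^2.$$

This test takes time $O(C+|V_0|)$. By (10), it certifies the required accuracy.

Once $C\ge c(S^*)$, we have $e_C=0$. By Theorem 5 and (10), each further attempt then passes with probability at least $9/10$. The budgets at most double, so the expected costs form a convergent geometric series. ∎

## A.5 Proof of Theorem 7

*The family.* Take $\gamma=1$, $\lambda=1/n$ and $g_j(t)=t^2/2$, so that $B=X$. We work in the normalized variables and write $w$ for the feature part of $z$.

The features form $s$ disjoint complete binary trees of depth $K$. Put $L_0=2^{K+3}$. A tree with root $o$ contributes

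$$\frac12\|w\|^2+\frac12(w_o-1)^2+\frac{L_0^2}2\sum_{u\ne o}\Big(w_u-\frac{w_{\mathrm{parent}(u)}}2\Big)^2$$

to the objective, with one instance for the root term and one for each edge. Each leaf $u$ has one further instance, with prediction $L_0w_u$. In an *unmarked* tree, all leaf losses are zero. In a *marked* tree, exactly one leaf has the loss $t^2/2$. Property 1 follows, since only the root instances are violated at $0$.

*The solutions.* Minimize the cost of the subtree at $u$ over the descendants of $u$, leaving out the root loss. The result has the form $\nu_uw_u^2/2$. If the subtree contains no mark, halving the value at each level shows that $\nu_u\le\sum_p2^p4^{-p}\le2$.

In a marked tree, let $u_0=o,u_1,\dots,u_K$ be the path to the mark, and let $\varrho_p=w_{u_p}-w_{u_{p-1}}/2$. Then

$$2^{-K}w_o=w_{u_K}-\sum_{p=1}^K2^{p-K}\varrho_p,\qquad\text{so}\qquad4^{-K}w_o^2\le\tfrac73\Big(w_{u_K}^2+\sum_p\varrho_p^2\Big).$$

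Hence $\nu_o\ge\frac37\cdot64>27$. Since $w_o^*=1/(1+\nu_o)$, we have $w_o^*\ge1/3$ in an unmarked tree and $w_o^*\le1/28$ in a marked one.

Within one tree, $\|z^*\|^2$ equals twice the optimal value, which is at most 1. Fix a root-to-leaf path that contains the mark if there is one. The path carries $2K+3$ coordinates.

For a feature $u$ off the path, $w_u^*$ minimizes $L_0^2(t-w^*_{\mathrm{parent}(u)}/2)^2+\nu_ut^2$. Thus $|w_u^*|\le|w_{\mathrm{parent}(u)}^*|/2$, and the dual variable of its edge has magnitude $\nu_u|w_u^*|/L_0\le|w_u^*|$. Each of the $K$ subtrees hanging from the path therefore has $\ell_1$ mass at most $K$. The total is at most $(K+2)^2$.

Property 2 now follows from Theorem 5, with $c_v=\Delta L$ and $C=\min\{N,O(sK^4L)\}$.

*The lower bound.* Mark each tree independently with probability $1/2$, at a uniformly random leaf. Classify a tree by comparing the output at its root with the midpoint of $1/28$ and $1/3$. A misclassification requires an error of at least $1/7$. An accurate output therefore misclassifies at most $s/100$ trees. The expected number of misclassified trees is at most $s/100+s/3<0.35s$.

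Let $U$ be the number of leaf losses inspected in a given tree. Couple the runs in which this tree is unmarked and marked. They agree unless the unmarked run inspects the leaf that would carry the mark. So the probability of misclassifying the tree is at least

$$\tfrac12\big(1-2^{-K}\mathbb E[U\mid\text{unmarked}]\big)\ge\tfrac12-2^{-K}\mathbb E[U].$$

Summing over the trees shows that the expected number of inspections is at least $0.15\,s2^K$. ∎

## A.6 Proof of Proposition 9

Use one feature per vertex and one squared-loss instance per edge. The entry of $B$ between an edge and its endpoint $j$ has square $(1-\vartheta)/(2\vartheta\deg j)$. Hence $\sum_vk_vB_{uv}^2\le2/\vartheta\le k_u/\vartheta$, both when $u$ is an edge and when it is a vertex. So $c_v=k_v/\sqrt\vartheta$ is admissible.

With $\bar z=0$, the set $S^*$ consists of the optimal support and some incident edges. Thus $\sum_{v\in S^*}k_v\le5/\rho$. Only the seed can belong to $V_0$. Apply Corollary 6. ∎

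## A.7 Proof of Theorem 10

Take $B_{ij}=-B_{ji}=X_{ij}$ and the constant admissible cost $c=\Delta^{3/2}$, so that $A=B$. Let $\Lambda=2+\log_2N$. For $y=(w,\alpha)$, put $\Theta(y):=By+(\pi,-b)$. We seek $y\ge0$ with $\Theta(y)\ge-\varepsilon\mathbf1$ and $\langle\Theta(0),y\rangle\le\varepsilon$.

*Regularization.* Let $\mu=\varepsilon/(4\Lambda)$, and let $H_v(t)=\Theta(0)_vt+\mu\phi(t)$ on $t\ge0$. Since $\phi$ is superlinear, the regularized problem has a solution $y^*$. Let $y^\circ$ be the optimal pair in the statement. The two optimality conditions and skew-symmetry give

$$0\le\langle\Theta(y^\circ),y^*-y^\circ\rangle=\langle\Theta(y^*),y^*-y^\circ\rangle\le\mu\sum_v[\phi(y_v^\circ)-\phi(y_v^*)].$$

Hence $\sum_v\phi(y_v^*)\le\Lambda$. Since $\phi(t)\ge|t|-\beta$, we obtain $\|y^*\|_1\le\Lambda+1$, and so $\phi'(y_v^*)\le2\Lambda$. Optimality of $y^*$ then gives

$$\Theta(y^*)\ge-\tfrac\varepsilon2\mathbf1,\qquad\langle\Theta(0),y^*\rangle=-\mu\sum_vy_v^*\phi'(y_v^*)\le0.$$

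It therefore suffices to find $y\ge0$ with $\|y-y^*\|_1\le\varepsilon/2$.

*Near symmetry of $D_\phi$.* Let $m=\max\{M(t),M(t')\}$. If $|t-t'|\le m/4$, then $M\ge m/2$ between $t$ and $t'$. Otherwise, use $|\phi'(t)-\phi'(t')|\le2\phi'(m)$. Since $\phi'(m)\ge1$, both cases give $|\phi'(t)-\phi'(t')|\le8\phi'(m)|t-t'|/m$. By (7),

$$D_\phi(t',t)\le(t-t')(\phi'(t)-\phi'(t'))\le16\phi'(m)D_\phi(t,t').\tag{12}$$

*Restarts.* Run Algorithm 1 $J$ times with $I=V$, starting at $0$ and restarting from each output. Use

$$\delta=\frac1{6J},\qquad W=\frac{4c\Lambda}\delta,\qquad\Gamma=16\phi'(128W),\qquad T=\Big\lceil\frac{4\Gamma}{\mu\delta\eta}\Big\rceil.$$

Initially $D_0\le c\Lambda$, so Theorem 4 applies. We have $\mathrm{Gap}(y)\ge\mu c\sum_vD_\phi(y_v,y_v^*)$. After a successful run, all levels of $y$ and $y^*$ are at most $128W$. By (12), the next value of $D_0$ is at most $\Gamma\,\mathrm{Gap}(y)/\mu\le D_0/2$.

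All runs succeed with probability at least $2/3$. By (7), the final point then satisfies $(y_v-y_v^*)^2\le256W\Lambda2^{-J}$ for every $v$. So $J=O(\log(N/\varepsilon))$ runs suffice. Each takes $O(n+d+\mathrm{nnz}(X))$ time to initialize and has $T=(\Delta^{3/2}/\varepsilon)\operatorname{polylog}(N/\varepsilon)$. ∎
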